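\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\soft}{\mathrm{soft}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\T}{\top}

\begin{document}

\title{Minimax Estimation of a Sparse Principal Hessian Matrix with More Interactions than Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pairwise interactions in a regression can be sought among the nonzero entries of the principal Hessian matrix. We determine how accurately this $p\times p$ matrix can be estimated from $n$ observations when it has at most $q$ nonzero entries. The covariance matrix is unknown and may be dense. We assume that its eigenvalues are bounded away from zero and infinity and that certain moments are bounded; sixth moments of the response and of unit linear combinations of the explanatory variables suffice. For $q\le p$, the minimax $\ell_1$ risk is of order
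$q\min\{1,\sqrt{\log p/n}+\sqrt{q\log p}/n\}$.
The error per nonzero entry can therefore vanish if and only if $n\gg\log p+\sqrt{q\log p}$, which allows $q$ to be nearly quadratic in $n$. The term $\sqrt{q\log p}/n$ is unavoidable in general, and it is not needed for normal explanatory variables. We obtain the minimax rate for every $q\le p^2$, in the Frobenius norm as well. It is attained in polynomial time, given $q$ and the constant in the assumptions, with no restricted eigenvalue condition on the sample. We also show that the existing penalized M-estimator can fail for every tuning parameter in a range where accurate estimation is possible.
\end{abstract}

\section{Introduction}

Two explanatory variables interact when the effect of one on the response changes with the level of the other. With $p$ variables there are about $p^2/2$ candidate pairs, so finding interactions is a high-dimensional problem even for moderate $p$. A basic question is how many of them can be found from $n$ observations.

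One group of methods links the interactions to the main effects through a hierarchy; see Bien et al.\ (2013) and Hao et al.\ (2018), and Zhao and Leng (2016) for error bounds under a restricted eigenvalue condition. Fan et al.\ (2016) instead screen the variables with the squared response. Another group works directly with the principal Hessian matrix $\Psi^*$ of Li (1992). Tang, Fang and Dong (2019) estimate it by an $\ell_1$-penalized quadratic loss. Their main result is the $\ell_1$ error bound $O_p(q\sqrt{\log p/n})$, where $q$ is the number of nonzero entries. It rests on a restricted eigenvalue condition for the Kronecker square of the sample covariance matrix, and it assumes exponential tails. Wang, Jiang and Zhu (2021) study the same loss for sub-Gaussian designs, under an irrepresentable condition and $q\sqrt{\log p/n}\to0$.

A similar matrix equation defines the difference of two precision matrices (Zhao et al., 2014; Jiang et al., 2018). For that problem, Cai and Zhang (2021) obtain the Frobenius rate $\sqrt{q\log p/n}$ when $q\lesssim n/\log p$ and the target has bounded Frobenius norm. Zhao, Ma and Kolar (2024) give a minimax rate under an $L_1$ bound on the target. None of these works determines the rate over the sparse class when $q$ exceeds $n$.

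In this paper, we find the minimax rate for all $n$, $p\ge4$ and $q\le p^2$. The assumptions, stated in Condition~\ref{con}, are a well-conditioned covariance matrix and bounded low-order moments. For $q\le p$, the minimax $\ell_1$ risk is of order
\begin{equation}\label{eq:intro}
q\,\min\Big\{1,\ \sqrt{\frac{\log p}{n}}+\frac{\sqrt{q\log p}}{n}\Big\}.
\end{equation}
Thus the rate of Tang et al.\ is attainable for all $q\le n$, without exponential tails or a restricted eigenvalue condition on the sample. At $q\asymp n$ there is a change of regime, beyond which no estimator attains that rate uniformly, provided $\log p\ll n$. Accurate estimation nevertheless remains possible until $q$ reaches the order $n^2/\log p$. A new estimator is needed here: we exhibit a model in which the penalized M-estimator misses the rate as soon as $q\gg\sqrt{n\log p}$. A square-root dependence on the number of unknowns is familiar from noiseless sketching of sparse matrices (Dasarathy et al., 2015). In our problem the matrices that multiply the target are themselves unknown.

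Section~\ref{s2} describes the model and the difficulty with the plug-in loss. Section~\ref{s3} constructs the estimator, and Section~\ref{s4} states the results. All proofs are in the Appendix.

\section{Methods}\label{s2}

\subsection{Principal Hessian Matrix}

Let $\{y_i,x_i\}_{i=1}^n$ be independent copies of $(Y,X)$, where $X=(X_1,\dots,X_p)^\T$ has mean zero and covariance matrix $\Sigma_X$. As in Tang et al.\ (2019), the target is
\begin{equation}\label{eq:psi}
\Psi^*=(\psi_{jk})=\Sigma_X^{-1}\Sigma_{YXX}\Sigma_X^{-1},\qquad \Sigma_{YXX}=\EE\{(Y-\EE Y)XX^\T\}.
\end{equation}
For normal $X$, this is the expected Hessian of $\EE(Y|X)$ (Li, 1992). For other distributions we take (\ref{eq:psi}) as the definition.

Non-normal $X$ arises naturally with a binary response. For example, let $Y=\pm1$ with equal probabilities and $X|Y\sim N(0,I+Y\Psi)$, where $2\Psi$ is the adjacency matrix of a matching. Then $\Psi^*=\Psi$, and the log odds equal $(4/3)\sum X_jX_k$, summed over the matched pairs. Here the support of $\Psi^*$ is exactly the set of interactions, and $\|\Psi^*\|_F^2=q/4$ can be far larger than $n$.

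We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. Also, $\|\xi\|_{\psi_2}=\inf\{s>0:\EE e^{\xi^2/s^2}\le2\}$. Let $Y'$ be a copy of $Y$ independent of $(Y,X)$.

\begin{condition}\label{con}
For a known constant $K\ge10$ and all $j,k$,
\begin{enumerate}
\item[C1.] $K^{-1}I\preceq\Sigma_X\preceq KI$ and $\|\Psi^*\|\le K$;
\item[C2.] $\|\EE(X_j^2XX^\T)\|\le K^2$ and $\EE\{(Y-Y')^2X_j^2X_k^2\}\le K^2$.
\end{enumerate}
\end{condition}

By H\"older's inequality, Condition~\ref{con} holds for some $K$ if the eigenvalues of $\Sigma_X$ are bounded away from zero, and $Y$ and all $u^\T X$ with $\|u\|=1$ have uniformly bounded sixth moments. It is therefore weaker than the eigenvalue and tail conditions of Wang et al.\ (2021). It is not comparable with the coordinatewise tail condition of Tang et al.\ (2019), since it concerns joint moments and the smallest eigenvalue. No sparsity is required of $\Sigma_X$, its inverse, or the main effects. Below, $c$ and $C$ are positive constants that depend only on $K$ and may change from line to line.

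\subsection{Sparse Estimation of $\Psi^*$}

Put $S=n^{-1}\sum_ix_ix_i^\T$ and $Q=n^{-1}\sum_i(y_i-\bar y)x_ix_i^\T$. The estimator of Tang et al.\ is a minimizer $\widetilde\Psi_\lambda$ of
\begin{equation}\label{eq:old}
\tr(B^\T SBS)/2-\tr(BQ)+\lambda\|B\|_1 .
\end{equation}
The product $SBS$ pairs each observation with itself. This biases some entries by an amount of order $\tr(B\Sigma_X)/n$, which can be as large as $q/n$. If the two factors come from independent samples, the bias disappears, and each entry has standard deviation of order at most $\|B\|/\sqrt n+\|B\|_F/n$. The last term is of order at most $\sqrt q/n$ at $B=\Psi^*$, and it is the origin of the new term in (\ref{eq:intro}).

We therefore estimate the population gradient $\Sigma_XB\Sigma_X-\Sigma_{YXX}$ from independent samples. We also use fresh observations at every iteration, so that the gradient has to be estimated at only one matrix at a time.

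\section{Algorithm}\label{s3}

\subsection{Proximal Gradient Steps on Fresh Batches}

The algorithm uses a subroutine for the following task. We are given a matrix $B$ and two independent samples, consisting of $N$ independent copies of $U$ and of $V$. The means of $U$ and $V$ are $u$ and $v$, and we want to estimate $\theta=u^\T Bv$. Put $\nu=\|B\|/\sqrt N+\|B\|_F/N$.

\begin{lemma}\label{la:bil}
If $\EE UU^\T\preceq I$ and $\EE VV^\T\preceq I$, then the estimator $\widehat\theta$ of Section~\ref{s:sub} satisfies $\|\widehat\theta-\theta\|_{\psi_2}\le C_0\nu$, where $C_0\ge1$ is an absolute constant.
\end{lemma}

Choose a tuning parameter $q_0\in[1,p^2]$ and set $L=\log(ep^2/q_0)$. Let $T\ge0$ be the largest integer with $16C_0K^4\sqrt{q_0}\,T^2\le n$. For $t=1,\dots,T$, reserve a batch of $2N_t$ observations, where $N_t=\lfloor n/(4t^2)\rfloor$. The batches can be disjoint because $\sum_t2N_t<n$. Let $\soft(z,\lambda)=\mathrm{sign}(z)(|z|-\lambda)_+$, applied entrywise. Let $\Pi$ be the Frobenius projection onto the symmetric matrices with operator norm at most $K$; it symmetrizes and then clips the eigenvalues.

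\medskip\noindent\textbf{Algorithm 1.} Set $B_{T+1}=0$. For $t=T,T-1,\dots,1$, perform the following steps on batch $t$, split into two halves.
\begin{enumerate}
\item For each $(j,k)$, estimate $K^{-2}(\Sigma_XB_{t+1}\Sigma_X)_{jk}$ by the subroutine. Use the matrix $B_{t+1}$, with $U=X_jX/K$ from the first half and $V=X_kX/K$ from the second.
\item For each $(j,k)$, estimate $K^{-2}(\Sigma_{YXX})_{jk}$ by the subroutine. Use the $1\times1$ matrix $1/K$, with $U=(Y-Y')X_jX_k/K$ and $V=1$. Here $(Y,X)$ comes from the first half and $Y'$ from the second.
\item Let $\widehat G_t$ be the matrix from step 1 minus the matrix from step 2, and set
\[
s_t=C_0\Big(\frac{2K}{\sqrt{N_t}}+\frac{\|B_{t+1}\|_F}{N_t}\Big),\qquad
B_t=\Pi\big\{\soft(B_{t+1}-\widehat G_t,\sqrt L\,s_t)\big\}.
\]
\end{enumerate}
Output $\widehat\Psi=\soft(B_1,\omega)$, where $\omega=\sqrt L\,(n^{-1/2}+\|B_1\|_F/n)$.

\medskip
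Multi-stage stochastic methods for sparse problems appear in Agarwal et al.\ (2012), and descent with robustly estimated gradients in Prasad et al.\ (2020). Algorithm 1 combines these ideas.

\subsection{Estimating the Gradient}\label{s:sub}

If $B=0$, return $\widehat\theta=0$. Otherwise the candidates for $\theta$ are the points of $\nu\mathbb Z\cap[-\|B\|,\|B\|]$; there are at most $2\sqrt N+1$ of them. For each integer level $1\le\ell\le N/30$, put $m=30\ell$ and $h=3200\,m^{3/2}\nu$. Form $m$ disjoint blocks of size $b=\lfloor N/m\rfloor$ in each sample. With block means $\bar U_i$ and $\bar V_j$, define the $m\times m$ matrix $Z=(\bar U_i^\T B\bar V_j)$.

A candidate $\vartheta$ is tested on the matrix $Z-\vartheta\mathbf 1\mathbf 1^\T$. Call its rows and columns \emph{lines}, and give each line one unit of credit. While the remaining submatrix has operator norm above $8h$, do the following.
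\begin{enumerate}
\item Compute its leading left and right unit singular vectors $f$ and $g$.
\item Charge $\gamma f_i^2$ to row $i$ and $\gamma g_j^2$ to column $j$, with the largest $\gamma$ that keeps all credits nonnegative.
\item Delete the lines whose credit is zero.
\end{enumerate}
The candidate is \emph{accepted} at level $\ell$ if at most $12\ell$ lines are deleted. Finally, $\widehat\theta$ is a candidate for which the highest level of rejection is smallest. This level is taken as zero for a candidate that is never rejected.

Each round deletes a line, so Algorithm 1 needs a number of arithmetic operations and matrix decompositions that is polynomial in $n$ and $p$. The numerical constants are chosen for the proofs and are not meant for practical use.

The matrix $Z$ is the array used in the median-of-means estimator for $U$-statistics of Joly and Lugosi (2016). The deletion rule adapts the spectral filter of Diakonikolas et al.\ (2019), with the local-ratio accounting of Bar-Yehuda and Even (1985). The combination of levels follows Devroye et al.\ (2016).

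\section{Theoretical Analysis}\label{s4}

\subsection{Non-asymptotic Results}

Define $\tau=n^{-1/2}+\|\Psi^*\|_F/n$. The algorithm does not need to know this quantity.

\begin{theorem}\label{tm:1}
Under Condition~\ref{con}, for all $n$, $p$ and $q_0\in[1,p^2]$,
\begin{equation}\label{eq:oracle}
\EE\|\widehat\Psi-\Psi^*\|_F^2\le C\Big\{\sum_{j,k}\min(\psi_{jk}^2,L\tau^2)+q_0\tau^2\Big\}.
\end{equation}
If $\Psi^*$ has at most $q$ nonzero entries and $q_0\le q$, then
\[
\EE\|\widehat\Psi-\Psi^*\|_F^2\le CqL\tau^2,\qquad \EE\|\widehat\Psi-\Psi^*\|_1\le Cq\sqrt L\,\tau .
\]
If $X$ is normal, then $\tau\le Cn^{-1/2}$.
\end{theorem}

For normal $X$ and $q_0=q$, the $\ell_1$ bound is thus $Cq\sqrt{\log(ep^2/q)/n}$, with no restriction on $q$. The choice $q_0=1$ requires no knowledge of the sparsity. It costs only a constant factor when $q\le p^{2-a}$ for a fixed $a>0$.

To state optimality, let $\mathcal P(q)$ be the class of distributions that satisfy Condition~\ref{con} and whose $\Psi^*$ has at most $q$ nonzero entries. Put
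\[
\bar q=\min(q,p),\qquad L_q=\log\frac{ep^2}{q},\qquad
\delta=\min\Big\{\sqrt{\frac{\bar q}{q}},\ \sqrt{\frac{L_q}{n}}+\frac{\sqrt{\bar qL_q}}{n}\Big\}.
\]

\begin{theorem}\label{tm:2}
For all integers $n\ge1$, $p\ge4$ and $1\le q\le p^2$,
\[
\inf_{\check\Psi}\sup_{\mathcal P(q)}\EE\|\check\Psi-\Psi^*\|_1\asymp q\delta,\qquad
\inf_{\check\Psi}\sup_{\mathcal P(q)}\EE\|\check\Psi-\Psi^*\|_F^2\asymp q\delta^2,
\]
where the infima are over all estimators and the constants depend only on $K$. The upper bounds are attained by zero if $\delta=\sqrt{\bar q/q}$, and otherwise by $\widehat\Psi$ with $q_0=q$.

The lower bounds also hold with probability at least $1/4$. They remain true if $Y=\pm1$ and $X|Y$ is a mixture of at most three centered normal distributions whose covariance eigenvalues lie in $[1/2,2]$.
\end{theorem}

The same quantity governs detection. Let $\mathcal M^*=\{(j,k):\psi_{jk}\ne0,\ j\le k\}$. Let $\mathcal P(q,\beta)$ consist of the members of $\mathcal P(q)$ with $|\psi_{jk}|\ge\beta$ on $\mathcal M^*$. The symmetric difference $\mathcal M\triangle\mathcal M^*$ collects the false positives and false negatives of a selected set $\mathcal M$.

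\begin{theorem}\label{tm:3}
In the setting of Theorem~\ref{tm:2}, let $\mathcal M$ contain the pairs $j\le k$ at which the estimator attaining the upper bound exceeds $\beta/2$ in absolute value. Then
\[
\sup_{\mathcal P(q,\beta)}\EE|\mathcal M\triangle\mathcal M^*|\le Cq\delta^2/\beta^2 .
\]
If $0<\beta\le c\delta$, then this supremum is at least $cq$ for every selection rule.
\end{theorem}

Theorem~\ref{tm:3} needs no irrepresentable condition. It controls the number of errors relative to $q$, and does not assert exact recovery of the support.

\subsection{Asymptotic Results}

For $q\le p$ we have $L_q\asymp\log p$, and Theorem~\ref{tm:2} gives (\ref{eq:intro}). The minimax $\ell_1$ risk is then $o(q)$ if and only if
\[
n\gg\log p+\sqrt{q\log p}.
\]
Under this condition, interactions whose size is bounded below are detected with $o(q)$ errors on average. The next result shows that (\ref{eq:old}) does not reach this range.

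\begin{proposition}\label{pr}
Let $Y$ be uniform on $[-2,2]$ and $X|Y\sim N(0,I+\mathrm{sign}(Y)\Psi^*)$, where $\Psi^*=\diag(I_q,0)/2$. This distribution belongs to $\mathcal P(q)$ and has principal Hessian matrix $\Psi^*$. Suppose that $n\to\infty$, $\log p\le n$, $q\le p$ and $q/\sqrt n\to\infty$. With probability tending to one, every minimizer of (\ref{eq:old}), for every $\lambda\ge0$, satisfies
\[
\|\widetilde\Psi_\lambda-\Psi^*\|_1\ge c\,q\,\min(1,q/n).
\]
\end{proposition}

For instance, take $p=n^2$ and $q\asymp n^{3/2}$. The error of $\widetilde\Psi_\lambda$ is at least of order $q$, the order of the error of the zero matrix. The error of $\widehat\Psi$ is $O_p(q\,n^{-1/4}\sqrt{\log n})$, which is minimax.

These results also show that Theorem~2 of Tang et al., as stated in the preprint of January 2019, needs an additional restriction, for example on $q$ or $\|\Psi^*\|_F$. The model in Proposition~\ref{pr} meets its stated hypotheses. Yet the error exceeds the order $q\sqrt{\log p/n}$ when $\log p\ll n$ and $q\gg\sqrt{n\log p}$. The distributions in Theorem~\ref{tm:2} meet those hypotheses too, once $Y$ is multiplied by an independent uniform variable on $[0,2]$. This changes neither $\Psi^*$ nor the information in the sample. Hence, for $\log p\ll n\ll q\le p$, no estimator achieves that rate uniformly under those hypotheses. There is no conflict with their deterministic Theorem~1, in which $\lambda$ must dominate $\|S\Psi^*S-Q\|_\infty$.

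\appendix
\section*{Appendix}
\setcounter{section}{1}

\subsection{Proof of Lemma~\ref{la:bil}}

We first prove a trimming bound. Statements of this kind are used by Diakonikolas, Kane and Pensia (2020). The proof is the barrier method of Batson et al.\ (2012), with a weighted potential as in Cohen et al.\ (2016).

\begin{lemma}\label{la:trim}
Let $m=30\ell$, and let $W_1,\dots,W_m$ be independent random vectors with $\EE W_iW_i^\T\preceq\Gamma$. With probability at least $1-e^{-\ell}$, at most $\ell$ of them can be discarded so that the others satisfy
$\|\sum W_iW_i^\T\|\le900\{\tr(\Gamma)+m\|\Gamma\|\}$.
\end{lemma}

\begin{proof}
We may assume $\Gamma\ne0$. Put $\gamma=900\|\Gamma\|$ and $a_i=900\,\tr(\Gamma)+i\gamma$. We inspect the vectors in order. Let $A_i$ be the sum of $W_jW_j^\T$ over the kept indices $j\le i$. We maintain
\[
A_i\prec a_iI,\qquad \phi_i:=\tr\{\Gamma(a_iI-A_i)^{-1}\}\le1/900,
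\]
which holds at $i=0$. At step $i$, let $R=(a_iI-A_{i-1})^{-1}$. Since $(z-\gamma)^{-1}\ge z^{-1}+\gamma z^{-2}$ for $z>\gamma$,
\[
\phi_{i-1}\ge\tr(\Gamma R)+\gamma\,\tr(\Gamma R^2).
\]
Keep $W_i$ exactly when $W_i^\T RW_i\le1/2$ and $W_i^\T R\Gamma RW_i\le\gamma\,\tr(\Gamma R^2)/2$. If it is kept, then $A_i\prec a_iI$, and the Sherman--Morrison formula gives
\[
\phi_i=\tr(\Gamma R)+\frac{W_i^\T R\Gamma RW_i}{1-W_i^\T RW_i}\le\phi_{i-1}.
\]
If it is discarded, then $\phi_i=\tr(\Gamma R)\le\phi_{i-1}$.

Given the past, the two quadratic forms have means at most $1/900$ and $\|\Gamma\|\tr(\Gamma R^2)$. By Markov's inequality, $W_i$ is discarded with conditional probability at most $1/225$. The probability of $\ell$ or more discards is thus at most $\binom m\ell225^{-\ell}\le(30e/225)^\ell\le e^{-\ell}$. Finally, $\|A_m\|\le a_m$.
\end{proof}

\noindent\emph{Step 1: a large submatrix of $Z$ is nearly constant.} Fix a level $\ell$. We have $\|u\|,\|v\|\le1$ and $b\ge N/(2m)$, and the block means have covariance matrices at most $I/b$. Write
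\begin{equation}\label{eq:Z}
Z_{ij}-\theta=(\bar U_i-u)^\T B\bar V_j+u^\T B(\bar V_j-v).
\end{equation}
We apply Lemma~\ref{la:trim} three times.

First apply it to the vectors $B\bar V_j$, with $\Gamma=B(vv^\T+I/b)B^\T$. It leaves a set $J$ of columns with
\[
\Big\|\sum_{j\in J}B\bar V_j\bar V_j^\T B^\T\Big\|\le\Lambda:=900(\|B\|_F^2/b+3m\|B\|^2).
\]
Next condition on the $V$ sample. The vectors $\{(\bar U_i-u)^\T B\bar V_j\}_{j\in J}$ are independent over $i$, with second moment matrices at most $(\Lambda/b)I$. After trimming the rows, the first term of (\ref{eq:Z}) forms a matrix with squared norm at most $1800m\Lambda/b\le(3120)^2m^3\nu^2$. Last, apply the lemma to the scalars $u^\T B(\bar V_j-v)$, whose variances are at most $\|B\|^2/b$. After trimming, the second term forms a matrix with squared norm at most $1800m^2\|B\|^2/b\le(60)^2m^3\nu^2$.

Thus there is an event $\mathcal E_\ell$, of probability at least $1-3e^{-\ell}$, on which deleting a set $D$ of at most $3\ell$ lines from $Z-\theta\mathbf1\mathbf1^\T$ leaves a matrix of norm at most $h$.

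\medskip\noindent\emph{Step 2: the test is correct on $\mathcal E_\ell$.} Since $|\theta|\le\|B\|$, there is a nonrandom candidate $\vartheta_0$ with $|\vartheta_0-\theta|\le\nu$. Deleting $D$ from $Z-\vartheta_0\mathbf1\mathbf1^\T$ leaves norm at most $2h$.

Consider a round of the test for $\vartheta_0$, with current submatrix $A$ and $\sigma=\|A\|>8h$. Let $f_D,g_D$ be the parts of $f,g$ on the lines in $D$, and put $w=\|f_D\|^2+\|g_D\|^2$. Using $Ag=\sigma f$ and $A^\T f=\sigma g$, we get
\[
\sigma=(f-f_D)^\T A(g-g_D)+f_D^\T Ag+f^\T Ag_D-f_D^\T Ag_D\le2h+\tfrac32\sigma w .
\]
Hence $w\ge1/2$, so at least a quarter of the charge $2\gamma$ falls on $D$. The lines in $D$ hold at most $3\ell$ units of credit. The total charge is therefore at most $12\ell$, and $\vartheta_0$ is accepted.

Conversely, let $\vartheta$ be any accepted candidate. Its remaining submatrix has at least $m-15\ell=m/2$ rows and $m/2$ columns outside $D$. The triangle inequality on these lines gives $|\vartheta-\theta|m/2\le9h$. Hence $|\vartheta-\theta|\le C'\sqrt\ell\,\nu$ for an absolute constant $C'\ge12$.

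\medskip\noindent\emph{Step 3: combining the levels.} Let $\ell\le N/30$. On $\bigcap_{\ell'\ge\ell}\mathcal E_{\ell'}$, the candidate $\vartheta_0$ is accepted at all levels $\ell'\ge\ell$, and therefore so is $\widehat\theta$. This gives
\[
\PP(|\widehat\theta-\theta|>C'\sqrt\ell\,\nu)\le5e^{-\ell}.
\]
For $\ell>N/30$ the same bound holds because $|\widehat\theta-\theta|\le2\|B\|\le2\sqrt N\nu$. Integrating the tail proves the lemma. \qed

\subsection{Proof of Theorem~\ref{tm:1}}

Put $\Delta_t=B_t-\Psi^*$, $e_t=(\EE\|\Delta_t\|_F^2)^{1/2}$ and $\rho=1-K^{-4}$. Since $\Sigma_{YXX}=\Sigma_X\Psi^*\Sigma_X$,
\[
B_{t+1}-\widehat G_t=\Psi^*+(\Delta_{t+1}-K^{-2}\Sigma_X\Delta_{t+1}\Sigma_X)+\xi,
\]
where $\xi$ is the estimation error of the gradient. By C1, the middle term has Frobenius norm at most $\rho\|\Delta_{t+1}\|_F$. Batch $t$ is independent of $B_{t+1}$, and $\|B_{t+1}\|\le K$. So C2 and Lemma~\ref{la:bil} give $\|\xi_{jk}\|_{\psi_2}\le s_t$, conditionally on $B_{t+1}$. For $z\ge\sqrt L$ we have $(z-\sqrt L)^2\le z^2-L\le e^{z^2-L-1}$. Therefore
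\[
\sum_{j,k}\EE\{(|\xi_{jk}|-\sqrt Ls_t)_+^2\mid B_{t+1}\}\le p^2e^{-L}s_t^2\le q_0s_t^2 .
\]

If $|z|\le\lambda$, then $\soft(\psi+z,\lambda)$ lies between $\soft(\psi,2\lambda)$ and $\psi$. As soft thresholding is $1$-Lipschitz, it follows that for all real $\psi,a,z$,
\[
|\soft(\psi+a+z,\lambda)-\psi|\le|a|+\min(|\psi|,2\lambda)+(|z|-\lambda)_+ .
\]
The projection $\Pi$ does not increase the distance to $\Psi^*$. The inequalities of Minkowski and Jensen now yield
\begin{equation}\label{eq:rec}
e_t\le\rho e_{t+1}+\Big\{\sum_{j,k}\min(\psi_{jk}^2,4L\bar s_t^2)\Big\}^{1/2}+\sqrt{q_0}\,\bar s_t,
\end{equation}
where
\begin{equation}\label{eq:s}
\bar s_t:=(\EE s_t^2)^{1/2}\le C_0\Big(\frac{2K}{\sqrt{N_t}}+\frac{\|\Psi^*\|_F+e_{t+1}}{N_t}\Big).
\end{equation}

We use the recursion twice. By the choice of $T$, we have $N_t\ge n/(8t^2)\ge2C_0K^4\sqrt{q_0}$. Bounding the middle term of (\ref{eq:rec}) by $\|\Psi^*\|_F$ gives
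\[
e_t\le(1-K^{-4}/2)e_{t+1}+2\|\Psi^*\|_F+\sqrt n\le(1-K^{-4}/2)e_{t+1}+2n\tau .
\]
Since $e_{T+1}=\|\Psi^*\|_F\le n\tau$, we obtain $e_t\le4K^4n\tau$ for all $t$. Then (\ref{eq:s}) gives $\bar s_t\le Ct^2\tau$.

Let $\mathcal R^2$ be the expression in braces in (\ref{eq:oracle}). Now (\ref{eq:rec}) gives $e_t\le\rho e_{t+1}+Ct^2\mathcal R$. Also $\rho^T\le C(T+1)^{-2}\le C\sqrt{q_0}/n$. Hence
\[
e_1\le\rho^Tn\tau+C\mathcal R\sum_{t\ge1}t^2\rho^{t-1}\le C\mathcal R .
\]

For the last step of the algorithm, the bound $e_1\le4K^4n\tau$ gives $\EE\omega^2\le CL\tau^2$. Moreover,
\begin{equation}\label{eq:last}
|\widehat\psi_{jk}-\psi_{jk}|\le|(\Delta_1)_{jk}|+\min(|\psi_{jk}|,\omega).
\end{equation}
Jensen's inequality proves (\ref{eq:oracle}). In the sparse case, $\mathcal R^2\le2qL\tau^2$.

We turn to the $\ell_1$ bound. By (\ref{eq:last}), the support of $\Psi^*$ contributes at most $\sqrt q\|\Delta_1\|_F+q\omega$. Since $(|z|-\omega)_+\le z^2/\omega$, the other entries contribute at most
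\[
\frac{\min(\|\Delta_1\|_F^2,\|B_1\|_F^2)}{\omega}\le\frac{2\|\Delta_1\|_F^2}{\sqrt L\,\tau}.
\]
To check this inequality, note that $\omega\ge\sqrt L\tau/2$ when $\|B_1\|_F\ge\|\Psi^*\|_F/2$. Otherwise $\|\Delta_1\|_F\ge\|\Psi^*\|_F/2$, and we use that $\|B_1\|_F^2/\omega$ increases with $\|B_1\|_F$. Taking expectations gives the bound $Cq\sqrt L\tau$.

Finally, let $X$ be normal and put $A=\Sigma_X^{1/2}\Psi^*\Sigma_X^{1/2}$. Then
\[
\|A\|_F^2=\mathrm{Cov}(Y,X^\T\Psi^*X)\le\{2\,\mathrm{Var}(Y)\}^{1/2}\|A\|_F .
\]
Condition~\ref{con} gives $K^2\ge\mathrm{Var}(Y)\,\EE X_1^4\ge K^{-2}\mathrm{Var}(Y)$. Thus $\|\Psi^*\|_F\le K\|A\|_F\le C$. \qed

\subsection{Proofs of Theorems~\ref{tm:2} and \ref{tm:3}}

On $\mathcal P(q)$, the matrix $\Psi^*$ has rank at most $\bar q$. Hence $\|\Psi^*\|_F\le K\sqrt{\bar q}$ and $\|\Psi^*\|_1\le K\sqrt{q\bar q}$. These bound the errors of the zero estimator, and Theorem~\ref{tm:1} gives the remaining upper bounds of Theorem~\ref{tm:2}. In Theorem~\ref{tm:3}, each misclassified pair has estimation error at least $\beta/2$, which proves the upper bound there.

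For the lower bounds, we cancel the visible effect of the interactions by a correlation with a randomly rotated block of variables. Hiding a coefficient in an unknown covariance matrix is an idea used for linear regression by Cai and Guo (2017). Ramdas et al.\ (2016) prove related lower bounds for detecting dependence between two Gaussian blocks.

\medskip\noindent\emph{A bound for random rotations.} Fix $s<p$. Let $\mathcal G$ be the group of matrices $\diag(O_1,I_{p-s})$ with $O_1$ orthogonal, and write $H^O=OHO^\T$. For symmetric $H$ with $\|H\|<1$, let $\varphi_H$ be the density of $N(0,I+H)$ with respect to $N(0,I)$. A Gaussian integral gives
\begin{equation}\label{eq:aff}
\int\varphi_H\varphi_{H'}\,dN(0,I)=\det(I-HH')^{-1/2}.
\end{equation}
Call $H$ \emph{split} if there is a subspace $\mathcal S\subset\RR^s\times\{0\}$ with $H\mathcal S\subset\mathcal S^\perp$ and $H\mathcal S^\perp\subset\mathcal S$.

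\begin{lemma}\label{la:rot}
If $H$ is split and $\|H\|<1$, then for independent Haar distributed $O,O'\in\mathcal G$,
\[
\EE\det(I-H^OH^{O'})^{-n/2}\le(1-\|H\|^4)^{-n(n+1)/2}.
\]
\end{lemma}

\begin{proof}
By (\ref{eq:aff}), the left side is the squared $L^2$ norm of the average of $\varphi_{H^O}^{\otimes n}$ over $O\in\mathcal G$. Averaging over $\mathcal G$ is an orthogonal projection in $L^2$. So the norm can only increase if we average over the subgroup of orthogonal maps of $\mathcal S$ instead.

In a basis adapted to $\mathcal S$, write $H=\left(\begin{smallmatrix}0&G\\G^\T&0\end{smallmatrix}\right)$, and put $\Gamma=GG^\T$. For orthogonal maps $R_1,R_2$ of $\mathcal S$, the product $H^{R_1}H^{R_2}$ is block diagonal, and
\[
\det(I-H^{R_1}H^{R_2})=\det(I-\Gamma R_2^\T R_1)^2 .
\]
It remains to bound $\EE\det(I-\Gamma R)^{-n}$ for a Haar orthogonal $R$. We use Molien's expansion in symmetric tensor powers:
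\[
\det(I-\Gamma R)^{-n}=\sum_{k\ge0}\tr\{\Sym^k(\Gamma\otimes I_n)\,\Sym^k(R\otimes I_n)\}.
\]
It converges uniformly in $R$, as $\|\Gamma\|<1$. The mean of $\Sym^k(R\otimes I_n)$ is the orthogonal projection onto the invariant homogeneous polynomials of degree $k$ in $n$ vectors of $\mathcal S$.

By the first fundamental theorem for the orthogonal group (Weyl, 1939), each invariant is a polynomial in the $\kappa=n(n+1)/2$ inner products of these vectors. The projection thus has rank zero for odd $k$, and rank at most $\binom{j+\kappa-1}{j}$ for $k=2j$. Since $\|\Sym^k(\Gamma\otimes I_n)\|\le\|H\|^{2k}$, the expectation is at most
\[
\sum_{j\ge0}\binom{j+\kappa-1}{j}\|H\|^{4j}=(1-\|H\|^4)^{-\kappa}.\qedhere
\]
\end{proof}

In the rest of this subsection, all implied constants are absolute. Let $0<\beta\le c_0\delta$, with $c_0$ small enough. In Steps 1--3 we assume $\bar q\ge10^5$.

\medskip\noindent\emph{Step 1: a packing of sparse matrices.} Let $r=\lfloor\bar q/12\rfloor$ and $s=2r$. If $q\le p$, take $d=1$ and $k=\lfloor p/2\rfloor$. If $q>p$, take $d=\lceil q/(10^5p)\rceil$ and $k=\lfloor r/d\rfloor$. In both cases,
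\begin{gather*}
6rd\le q,\qquad rd\asymp q,\qquad d\asymp q/\bar q,\qquad k\ge1000,\qquad \log k\gtrsim L_q,\\
\lceil r/k\rceil\le2d,\qquad r+\max(kd,r)\le p-s .
\end{gather*}

Among the last $p-s$ coordinates, fix $r$ left vertices and $d$ groups of $k$ right vertices. Divide the left vertices into $\lceil r/k\rceil$ groups of size at most $k$. Join each left group to each right group by an injective map. The resulting bipartite graph has $rd$ edges, maximum degree at most $2d$, and at most $s$ non-isolated vertices.

Such a graph is described by a word in $\{1,\dots,k\}^{rd}$. There are at least $(k/e)^{rd}$ admissible words, since $k(k-1)\cdots(k-j+1)\ge(k/e)^j$ for $j\le k$. At most $2^{rd}k^{rd/2}$ words lie within Hamming distance $rd/2$ of a given word. A greedy choice therefore yields $M$ graphs whose edge sets pairwise differ in at least $rd$ edges, where
\begin{equation}\label{eq:M}
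\log M\ge rd\log\{\sqrt k/(2e)\}\ge\tfrac14rd\log k\gtrsim rdL_q .
\end{equation}

Marcus, Spielman and Srivastava (2015) prove that a bipartite graph with degrees at most $D$, where $D\ge2$, has a signed adjacency matrix of operator norm at most $2\sqrt{D-1}$. So each of our graphs has a signed adjacency matrix $A$, of order $p-s$, with $\|A\|\le3\sqrt d$. Choose a set $J$ of exactly $s$ coordinates that contains its non-isolated vertices. Let $I_J$ be the corresponding diagonal projection, and put
\[
\Theta=4\beta(A+3\sqrt d\,I_J),\qquad \epsilon^2=24\beta\sqrt d .
\]
Then $0\preceq\Theta\preceq\epsilon^2I$, and $\|\Theta\|_F^2=320rd\beta^2$ is the same for all $M$ matrices. Since $\delta\lesssim d^{-1/2}$, we may assume $\epsilon\le1/18$.

\medskip\noindent\emph{Step 2: the case $\bar q\le n$.} Let $Y=\pm1$ with equal probabilities and $X|Y\sim N(0,I+Y\Psi)$, where $\Psi=\diag(0,\Theta)$. Then $\Sigma_X=I$ and $\Psi^*=\Psi$. The Kullback--Leibler divergence of the sample from the one with $\Psi=0$ is at most $n\|\Theta\|_F^2/2=160nrd\beta^2$. Here $\beta\le2c_0\sqrt{L_q/n}$, so by (\ref{eq:M}) the divergence is at most $(\log M)/4$.

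\medskip\noindent\emph{Step 3: the case $\bar q>n$.} Let $F$ consist of the $s$ columns of $\Theta^{1/2}$ indexed by $J$. Then $FF^\T=\Theta$ and $\|F\|\le\epsilon$. Define
\[
\Sigma=\begin{pmatrix}I_s&F^\T\\F&I\end{pmatrix},\qquad
\Psi=\frac14\begin{pmatrix}I_s&0\\0&-\Theta\end{pmatrix}.
\]
Multiplication gives
\[
\Sigma\Psi\Sigma=\frac14\begin{pmatrix}I_s-F^\T\Theta F&F^\T(I-\Theta)\\(I-\Theta)F&0\end{pmatrix}.
\]
The lower right block vanishes, although this is the block in which $\Psi$ varies.

Let $a=\tr(F^\T\Theta F)/s=\|\Theta\|_F^2/s$, which does not depend on the graph. For $y=\pm1$, put $c_y=1+y(1-a)/4\in[3/4,5/4]$ and $D_y=\diag(c_yI_s,I)$. Then
\[
D_y^{-1/2}(\Sigma+y\Sigma\Psi\Sigma)D_y^{-1/2}=I+H_{y,0}+H_{y,1}.
\]
Here $H_{y,1}$ consists of the two off-diagonal blocks. It is split, and $\|H_{y,1}\|\le2\epsilon$. The matrix $H_{y,0}$ is supported on the first $s$ coordinates, has trace zero, and satisfies $\|H_{y,0}\|\le\epsilon^4/3$.

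We claim that $H_{y,0}=H_{y,2}+H_{y,3}$ for two split matrices of norm at most $\|H_{y,0}\|$. Order its $s$ eigenvalues so that all partial sums $\sigma_i$ satisfy $|\sigma_i|\le\|H_{y,0}\|$. This is done by always appending an eigenvalue whose sign opposes the current sum. With corresponding orthonormal eigenvectors $v_i\in\RR^s\times\{0\}$,
\[
H_{y,0}=\sum_{i=1}^{s-1}\sigma_i(v_iv_i^\T-v_{i+1}v_{i+1}^\T).
\]
The terms with odd $i$ form a split matrix, with $\mathcal S$ spanned by the vectors $v_i+v_{i+1}$ for those $i$. The same holds for even $i$, and the claim follows.

For $O\in\mathcal G$, draw $Y$ uniformly from $\{-1,1\}$ and an independent label $\iota$ uniformly from $\{1,2,3\}$. Then draw
\[
X\mid(Y=y,\iota)\ \sim\ N\big(0,\ D_y^{1/2}(I+3H_{y,\iota}^O)D_y^{1/2}\big).
\]
Since $\|3H_{y,\iota}\|\le6\epsilon\le1/3$, these covariance matrices have eigenvalues in $[1/2,2]$. As $O$ commutes with $D_y$, the covariance of $X$ given $Y=y$ is $(\Sigma+y\Sigma\Psi\Sigma)^O$. Hence $\Sigma_X=\Sigma^O$ and $\Psi^*=\Psi^O=\Psi$, whatever the rotation.

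Draw one Haar rotation $O$ for the whole sample, and reveal the labels to the statistician. Call the resulting law $\bar P_\Theta$. Let $P_0$ be the law of the sample with every $H_{y,\iota}$ replaced by zero; it does not depend on $\Theta$. Write $H_i=3H_{y_i,\iota_i}$. Condition on the responses and labels, and apply (\ref{eq:aff}), H\"older's inequality and Lemma~\ref{la:rot}. This gives
\begin{align*}
\int\Big(\frac{d\bar P_\Theta}{dP_0}\Big)^2dP_0
&=\EE_{y,\iota}\,\EE_{O,O'}\prod_{i=1}^n\det(I-H_i^OH_i^{O'})^{-1/2}\\
&\le\EE_{y,\iota}\prod_{i=1}^n\big\{\EE_{O,O'}\det(I-H_i^OH_i^{O'})^{-n/2}\big\}^{1/n}\\
&\le\{1-(6\epsilon)^4\}^{-n(n+1)/2}.
\end{align*}
By Jensen's inequality, the divergence of $\bar P_\Theta$ from $P_0$ is at most $2n^2(6\epsilon)^4\lesssim n^2d\beta^2$. Here $\beta\le2c_0\sqrt{\bar qL_q}/n$ and $r\asymp\bar q$. By (\ref{eq:M}), the divergence is again at most $(\log M)/4$.

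\medskip\noindent\emph{Step 4: conclusion.} In both constructions, $\Psi^*$ has at most $4r+2rd\le q$ nonzero entries, each at least $\beta$ in absolute value. All conditional covariance matrices have eigenvalues in $[1/2,2]$. So C1 holds, and the two quantities in C2 are at most $12$ and $48$. The distributions therefore belong to $\mathcal P(q,\beta)$.

Fano's inequality states that if $M\ge4$ laws have divergence at most $(\log M)/4$ from a common law, then every test among them errs with average probability at least $1/4$. Any two of our targets differ in at least $rd\asymp q$ pairs at which one is zero and the other is at least $\beta$ in absolute value. Given any estimator or selected set, consider the test that chooses the nearest target. It follows that for some member of the class, with probability at least $1/4$, the $\ell_1$ error is at least of order $q\beta$. In the same way, the squared Frobenius error is at least of order $q\beta^2$, and the number of selection errors is at least of order $q$. Taking $\beta=c_0\delta$ proves Theorem~\ref{tm:2}, and general $\beta\le c_0\delta$ gives Theorem~\ref{tm:3}.

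It remains to treat $\bar q<10^5$. Then $q\le10^{10}$ and $\delta\lesssim\min\{1,\sqrt{\log p/n}\}$. Use the model of Step 2 with the $p$ diagonal matrices $\Psi$ that have a single nonzero entry, equal to $\beta$. The divergence is at most $n\beta^2/2\le(\log p)/4$, and the same argument applies. \qed

\subsection{Proof of Proposition~\ref{pr}}

Here $\Sigma_X=I$ and $\EE|Y|=1$, so (\ref{eq:psi}) gives the stated $\Psi^*$. The two quantities in C2 are at most $12$ and $12\,\EE(Y-Y')^2=32$. Thus Condition~\ref{con} holds.

Put $g(B)=\tr(B^\T SBS)$, and let $\widetilde\Psi$ minimize (\ref{eq:old}). Differentiating the objective along the ray $t\widetilde\Psi$ at $t=1$ gives $g(\widetilde\Psi)\le\tr(\widetilde\Psi Q)$. Since $g$ is convex,
\begin{equation}\label{eq:ray}
g(\Psi^*)-\tr(\Psi^*Q)\le(2\|S\Psi^*S\|_\infty+\|Q\|_\infty)\,\|\widetilde\Psi-\Psi^*\|_1 .
\end{equation}

Let $z_i$ be the first $q$ coordinates of $x_i$, and put $S_0=n^{-1}\sum_iz_iz_i^\T$. Then
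\[
4g(\Psi^*)=\|S_0\|_F^2=n^{-2}\sum_i\|z_i\|^4+n^{-2}\sum_{i\ne l}(z_i^\T z_l)^2 .
\]
The first term is at least $n^{-1}\{\tr(S_0)\}^2=\{1+o_p(1)\}q^2/n$. The second is $(1-1/n)$ times a $U$-statistic whose kernel has mean $q$ and second moment $O(q^2)$. It therefore equals $q+O_p(q/\sqrt n)$. Also,
\[
\tr(\Psi^*Q)=\frac1{2n}\sum_i(y_i-\bar y)\|z_i\|^2=\frac q4+O_p(q/\sqrt n).
\]
As $q/\sqrt n\to\infty$, the left side of (\ref{eq:ray}) is at least $\{1+o_p(1)\}q^2/(4n)$.

Given the responses, the $x_i$ have independent normal coordinates with variances at most $3/2$. Since $\log p\le n$, the chi-square tail bound gives $\max_jS_{jj}\le C$ with probability tending to one. The standard bound on the norm of a Gaussian matrix likewise gives $\|S_0\|\le C(1+q/n)$. On these events, $\|Q\|_\infty\le4\max_jS_{jj}\le C$ and
\[
2\|S\Psi^*S\|_\infty\le\max_j\Big\|n^{-1}\sum_ix_{ij}z_i\Big\|^2\le\|S_0\|\max_jS_{jj}\le C(1+q/n).
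\]
Thus (\ref{eq:ray}) gives $\|\widetilde\Psi-\Psi^*\|_1\ge cq^2/(n+q)$. None of the events depends on $\lambda$. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agarwal, A., Negahban, S. and Wainwright, M.~J. (2012). Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions. \emph{NIPS}.

Bar-Yehuda, R. and Even, S. (1985). A local-ratio theorem for approximating the weighted vertex cover problem. \emph{Ann. Discrete Math.} 25.

Batson, J., Spielman, D.~A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41.

Bien, J., Taylor, J. and Tibshirani, R. (2013). A lasso for hierarchical interactions. \emph{Ann. Statist.} 41.

Cai, T.~T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45.

Cai, T.~T. and Zhang, L. (2021). A convex optimization approach to high-dimensional sparse quadratic discriminant analysis. \emph{Ann. Statist.} 49; arXiv:1912.02872.

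Cohen, M.~B., Nelson, J. and Woodruff, D.~P. (2016). Optimal approximate matrix product in terms of stable rank. \emph{ICALP}.

Dasarathy, G., Shah, P., Bhaskar, B.~N. and Nowak, R.~D. (2015). Sketching sparse matrices, covariances, and graphs via tensor products. \emph{IEEE Trans. Inform. Theory} 61.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R.~I. (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44.

Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. and Stewart, A. (2019). Robust estimators in high dimensions without the computational intractability. \emph{SIAM J. Comput.} 48.

Diakonikolas, I., Kane, D. and Pensia, A. (2020). Outlier robust mean estimation with subgaussian rates via stability. \emph{NeurIPS}.

Fan, Y., Kong, Y., Li, D. and Lv, J. (2016). Interaction pursuit with feature screening and selection. Preprint.

Hao, N., Feng, Y. and Zhang, H.~H. (2018). Model selection for high-dimensional quadratic regression via regularization. \emph{J. Amer. Statist. Assoc.} 113.

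Jiang, B., Wang, X. and Leng, C. (2018). A direct approach for sparse quadratic discriminant analysis. \emph{J. Mach. Learn. Res.} 19.

Joly, E. and Lugosi, G. (2016). Robust estimation of $U$-statistics. \emph{Stochastic Process. Appl.} 126.

Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. \emph{J. Amer. Statist. Assoc.} 87.

Marcus, A.~W., Spielman, D.~A. and Srivastava, N. (2015). Interlacing families I: bipartite Ramanujan graphs of all degrees. \emph{Ann. of Math.} 182.

Prasad, A., Suggala, A.~S., Balakrishnan, S. and Ravikumar, P. (2020). Robust estimation via robust gradient estimation. \emph{J. R. Stat. Soc. B} 82.

Ramdas, A., Isenberg, D., Singh, A. and Wasserman, L. (2016). Minimax lower bounds for linear independence testing. arXiv:1601.06259.

Tang, C.~Y., Fang, E.~X. and Dong, Y. (2019). High-dimensional interactions detection with sparse principal Hessian matrix. arXiv:1901.07970. Journal version: \emph{J. Mach. Learn. Res.} 21 (2020). Statements are quoted from the preprint.

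Wang, C., Jiang, B. and Zhu, L. (2021). Penalized interaction estimation for ultrahigh dimensional quadratic regression. \emph{Statist. Sinica} 31. Conditions are quoted from arXiv:1901.07147.

Weyl, H. (1939). \emph{The Classical Groups}. Princeton University Press.

Zhao, B., Ma, C. and Kolar, M. (2024). Trans-Glasso: a transfer learning approach to precision matrix estimation. arXiv:2411.15624.

Zhao, J. and Leng, C. (2016). An analysis of penalized interaction models. \emph{Bernoulli} 22.

Zhao, S.~D., Cai, T.~T. and Li, H. (2014). Direct estimation of differential networks. \emph{Biometrika} 101.
}

\end{document}
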